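\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\textbf{How Narrow Can the Limiting Spectral Distribution of the Multivariate Kendall-$\tau$ Matrix Be?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_n$ be the multivariate Kendall-$\tau$ matrix of $n$ i.i.d.\ observations in $\R^p$, with $p/n\to y\in(0,1)$. For i.i.d.\ coordinates with four moments, its rescaled spectrum converges to the Mar\v{c}enko--Pastur law, whose relative variance (variance over squared mean) is $y$. We allow any distribution of the observations and any nonrandom normalization, both depending on $n$. The infimum of the relative variance over all limits with finite positive mean is then strictly less than $y$, and it lies between $y/(9\log(16/y))$ and $4y/\log(16/y)$. The examples are hierarchically clustered. They use a scale factor of order $n^2$, and their limits have unbounded support. Neither feature can be avoided: with a scale factor $o(n^2)$, or with a limit of bounded support, the relative variance is at least $y$.
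\end{abstract}

\section{Introduction}
\subsection{Background}

When $p/n\to y$, sampling noise spreads the eigenvalues of a sample covariance matrix. The Mar\v{c}enko--Pastur law has relative variance $y$, and no isotropic distribution does better in mean square. Indeed, if $Y_1,\dots,Y_n$ are i.i.d.\ with $\E Y_1Y_1^\top=I$, then
\begin{equation}\label{eq:cov}
\frac1p\,\E\Big\|\frac1n\sum_{i=1}^nY_iY_i^\top-I\Big\|_F^2=\frac{\E\|Y_1\|^4-p}{np}\ge\frac{p-1}{n}.
\end{equation}
Mourtada \cite{Mou} proved a distribution-free bound of the same kind for the trace of the inverse.

The multivariate Kendall-$\tau$ matrix $K_n$ goes back to Choi and Marden \cite{CM}. It differs from the coordinatewise Kendall matrix studied by Bandeira, Lodhia and Rigollet \cite{BLR}. Han and Liu \cite{HL} gave upper bounds on its estimation error for elliptical data. Wu \cite{Wu} showed that, in the independent component model with four moments and bounded covariance, the rescaled $K_n$ has the same limiting spectrum as the sample covariance matrix. Ghosh, Mukherjee and Talukdar \cite{GMT} obtained generalized Mar\v{c}enko--Pastur laws for related sums of weighted pairwise differences, with bounded weights and i.i.d.\ coordinates. In the proportional regime, the nondegenerate limits in \cite{GMT,Wu} all have relative variance at least $y$.

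Wu reads his theorems as placing $K_n$ in the universality class of covariance matrices, and proposes weakening the assumptions on the sample. This paper keeps only the assumption that the observations are i.i.d., and asks how much narrower the limit can become. We show that $K_n$ can beat the Mar\v{c}enko--Pastur value at every $y\in(0,1)$, and that the largest possible gain is a factor of order $\log(1/y)$ as $y\to0$. We also give two conditions, each of which rules out any gain. To our knowledge, neither such examples nor a distribution-free lower bound of this kind were known for $K_n$.

Two ingredients are borrowed. As in \cite{GMT}, we write the statistic through a graph Laplacian and control the adjacency part by its Frobenius norm. We also compare an edge with paths joining its endpoints, as in the comparison of Dirichlet forms \cite{DS}.

\subsection{Notation and Preliminaries}

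For each $n$, let $X_1,\dots,X_n$ be i.i.d.\ with law $P_n$ on $\R^p$. Except in Theorem~\ref{thm:finite}, we assume $p/n\to y\in(0,1)$. Put
\[
K_n=\binom n2^{-1}\sum_{i<j}\frac{(X_i-X_j)(X_i-X_j)^\top}{\|X_i-X_j\|^2},
\]
where a term with $X_i=X_j$ is zero. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the positive semidefinite order, and $[N]=\{1,\dots,N\}$. A symmetric $p\times p$ matrix $M$ has eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_p(M)$ and empirical spectral distribution (ESD) $F^M$.

For a probability law $F$ on $[0,\infty)$, let $\alpha_r(F)=\int x^r\,dF(x)$. If $0<\alpha_1(F)<\infty$, its \emph{relative variance} is
\[
V(F)=\frac{\alpha_2(F)}{\alpha_1(F)^2}-1\in[0,\infty].
\]
Such a law is \emph{attainable at ratio $y$} if there are laws $P_n$ and nonrandom real $p\times p$ matrices $A_n$ for which the ESD of
\[
M_n=A_nK_nA_n^\top
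\]
converges weakly in probability to $F$. This covers every scalar normalization $c_nK_n$, including those in \cite{Wu}, as well as whitening by $\E K_n$. Define
\[
v(y)=\inf\{V(F):F\text{ is attainable at ratio }y\}.
\]

\section{Main Results}

Fix an integer $L\ge1$ and put $\omega=(L+4)/(4y)$. Define
\begin{equation}\label{eq:Y}
Y_0=\frac{\xi}{\omega},\qquad Y_\ell=\frac{2^{\ell-1}}{\omega^2}\sum_{j=1}^{2^{\ell+1}}\xi_{\ell j}\,\xi'_{\ell j}\quad(1\le\ell\le L),
\end{equation}
where the $\xi$'s are independent Poisson variables, $\xi$ with mean $\omega$ and $\xi_{\ell j},\xi'_{\ell j}$ with mean $2^{-\ell}\omega$. Let $F_{y,L}$ be the mixture that gives weight $4/(L+4)$ to the law of $Y_0$ and weight $1/(L+4)$ to the law of each of $Y_1,\dots,Y_L$.

\begin{theorem}[Limits narrower than the Mar\v{c}enko--Pastur law]\label{thm:ex}
For every $y\in(0,1)$ and $L\ge1$ there are atomless, compactly supported laws $P_n$ such that the ESD of $c_nK_n$, with $c_n=2^{L-1}\omega^{-2}\binom n2$, converges weakly to $F_{y,L}$ almost surely. This law has mean one, and
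\begin{equation}\label{eq:V}
V(F_{y,L})=\frac{4y}{L+4}+\frac{16(2^L-1)y^2}{(L+4)^3}.
\end{equation}
In particular, $v(y)\le\frac45y+\frac{16}{125}y^2<y$.
\end{theorem}

\begin{theorem}[The order of the smallest relative variance]\label{thm:order}
For every $y\in(0,1)$,
\[
\frac{y}{9\log(16/y)}\le v(y)\le\frac{4y}{\log(16/y)}.
\]
As $y\to0$, we have $\frac25-o(1)\le v(y)\,y^{-1}\log(1/y)\le4\log2+o(1)$.
\end{theorem}

\begin{remark}
The lower bound assumes no moments and no independence among coordinates. It concerns the weak limit itself, so it is not caused by rare samples or by a few outlying eigenvalues. In particular, no i.i.d.\ model and no nonrandom normalization make the ESD converge to a point mass at a positive number.
\end{remark}

\begin{theorem}[When the Mar\v{c}enko--Pastur value is optimal]\label{thm:MP}
Let $F$ be attained at ratio $y\in(0,1)$ with normalizing matrices $A_n$. Then $V(F)\ge y$ in each of the following cases:
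\begin{enumerate}
\item[(i)] $\|A_n\|=o(n)$, which for a scalar normalization $c_nK_n$ means $c_n=o(n^2)$;
\item[(ii)] $F$ has bounded support.
\end{enumerate}
\end{theorem}

The last theorem is the counterpart of \eqref{eq:cov}, and it allows $p/n\to0$. For a law $P$ on $\R^p$ such that $K=\E K_n$ is invertible, put
\[
R(P)=\frac1p\,\E\big\|K^{-1/2}K_nK^{-1/2}-I\big\|_F^2 .
\]

\begin{theorem}[Finite samples]\label{thm:finite}
There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $(\log n)^2\le p\le n$,
\[
\frac{c\,p}{n\log(16n/p)}\le\inf_PR(P)\le\frac{C\,p}{n\log(16n/p)}.
\]
The infimum is over all laws on $\R^p$, with or without atoms, for which $K$ is invertible.
\end{theorem}

\section{Proofs}
\subsection{Auxiliary Lemmas}

The first two lemmas are deterministic. Let $(d_{ij})$ be a metric on $[N]$ and let $\phi_1,\dots,\phi_N\in\R^p$ be arbitrary. For $i\ne j$ put
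\[
H_{ij}=\frac{(\phi_i-\phi_j)(\phi_i-\phi_j)^\top}{d_{ij}^2},\qquad t_{ij}=\tr H_{ij},\qquad H_i=\sum_{j\ne i}H_{ij},\qquad H=\sum_{i<j}H_{ij}.
\]
Let $B_{ij}=\{l:d_{il}\le d_{ij}\}$ and $b_{ij}=|B_{ij}|-1\ge1$.

Fix an integer $s$ with $1\le s\le N-1$. Let $\rho_i$ be the smallest radius for which the closed ball around $i$ contains at least $s+1$ points. Then $|\rho_i-\rho_j|\le d_{ij}$. Call a pair \emph{near}, and write $i\sim j$, if $0<d_{ij}<\min(\rho_i,\rho_j)$. Sums over $i\sim j$ or $i\ne j$ run over ordered pairs. The trace carried by the near pairs is
\[
T=\frac12\sum_{i\sim j}t_{ij}.
\]
If $i\sim j$, then $|B_{ij}|\le s$. Each $i$ has at most $s-1$ near partners, and the $b$-th closest of them has $b_{ij}\ge b$. Hence every nonincreasing function $\psi\ge0$ satisfies
\begin{equation}\label{eq:count}
\sum_{i\sim j}\psi(b_{ij})\le N\sum_{b=1}^{s-1}\psi(b).
\end{equation}

\begin{lemma}[Two-Step Path Lemma]\label{lem:path}
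For all $i\ne j$,
\[
H_{ij}+\sum_{l\in B_{ij}\setminus\{i,j\}}(H_{il}+H_{jl})\succeq\frac{b_{ij}}5H_{ij}.
\]
\end{lemma}

\begin{proof}
For $x\in\R^p$ and $l\notin\{i,j\}$, the Cauchy--Schwarz inequality gives
\[
\langle x,\phi_i-\phi_j\rangle^2\le(d_{il}^2+d_{jl}^2)\;x^\top(H_{il}+H_{jl})x .
\]
If $l\in B_{ij}$, then $d_{il}\le d_{ij}$ and $d_{jl}\le2d_{ij}$, so $H_{il}+H_{jl}\succeq H_{ij}/5$. There are $b_{ij}-1$ such indices $l$.
\end{proof}

\begin{lemma}[Far Pair Lemma]\label{lem:far}
We have
\[
\tr H-T\le\Big(N\sum_i\|H_i\|_F^2\Big)^{1/2}+2\sqrt{N/s}\;\|H\|_F .
\]
\end{lemma}

\begin{proof}
Put $w_{ij}=\max\{d_{ij},\min(\rho_i,\rho_j)\}^{-2}$ for $i\ne j$, and $w_{ii}=0$. Then $w_{ij}\le d_{ij}^{-2}$, with equality unless $i\sim j$. Therefore
\[
H'=\sum_{i<j}w_{ij}(\phi_i-\phi_j)(\phi_i-\phi_j)^\top
\]
satisfies $0\preceq H'\preceq H$ and $\tr H'\ge\tr H-T$.

Let $W=(w_{ij})$, $D_j=\sum_iw_{ij}$, $D=\diag(D_j)$ and $\Omega=D^{-1/2}WD^{-1/2}$. At least $s$ indices $i\ne j$ have $d_{ij}\le\rho_j$, so $D_j\ge s/\rho_j^2$. Also $\rho_j\le\min(\rho_i,\rho_j)+d_{ij}\le2w_{ij}^{-1/2}$ for $i\neq j$. Thus $w_{ij}\le4D_j/s$, and
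\[
\|\Omega\|_F^2=\sum_{i,j}\frac{w_{ij}^2}{D_iD_j}\le\frac4s\sum_{i,j}\frac{w_{ij}}{D_i}=\frac{4N}s .
\]

Since $D-W$ is a graph Laplacian, $I-\Omega\succeq0$. Let $\Phi$ be the matrix with columns $\phi_i$, and put $Z=\Phi D^{1/2}(I-\Omega)^{1/2}$, so that $H'=ZZ^\top$. The $i$-th column of $Z(I-\Omega)^{1/2}=\Phi(D-W)D^{-1/2}$ is
\[
g_i=D_i^{-1/2}\sum_jw_{ij}(\phi_i-\phi_j).
\]
By Cauchy--Schwarz, $g_ig_i^\top\preceq\sum_jw_{ij}(\phi_i-\phi_j)(\phi_i-\phi_j)^\top\preceq H_i$, so $\|g_i\|^2\le\|H_i\|_F$. Consequently
\[
\tr H'=\sum_i\|g_i\|^2+\tr(\Omega Z^\top Z)\le\sum_i\|H_i\|_F+\|\Omega\|_F\|H'\|_F .
\]
Now use $\|H'\|_F\le\|H\|_F$ and apply Cauchy--Schwarz to the first sum.
\end{proof}

We apply these lemmas to an enlarged sample. Fix $n\ge4$ and an integer $k\ge2$, and put $N=kn$. Let $X_1,\dots,X_N$ be i.i.d.\ with law $P_n$, and let $S$ be an independent uniformly random $n$-element subset of $[N]$. The normalized Kendall-$\tau$ matrix $M_S$ of $(X_i)_{i\in S}$ has the same law as $M_n$. Let $\Pi$ be an orthogonal projection that may depend on $X_1,\dots,X_N$ but not on $S$. Take
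\[
\phi_i=\binom n2^{-1/2}\Pi A_nX_i,\qquad d_{ij}=\max(\|X_i-X_j\|,d_0)\quad(i\ne j),
\]
where $d_0$ is the smallest positive distance among the $X_i$, or $1$ if there is none. This is a metric even when there are ties, and
\begin{equation}\label{eq:HS}
H_S:=\sum_{i<j,\ i,j\in S}H_{ij}=\Pi M_S\Pi,\qquad t_{ij}\le\binom n2^{-1}\|A_n\|^2 .
\end{equation}
In particular, all the expectations below are finite. Write
\[
y_n=\frac pn,\qquad\mu_r=\frac{\E\tr H_S^r}p,\qquad\nu=\frac{\E T}{k^2p},\qquad\theta=\prod_{j=1}^3\Big(1-\frac jn\Big),\qquad\bar\mu=\frac{\mu_2}\theta .
\]

\begin{lemma}[Subsampling Lemma]\label{lem:sub}
Let $\Delta=\big(\frac k{k-1}\cdot\frac{\bar\mu-\mu_1^2}{y_n}\big)^{1/2}$. Then
\[
\mu_1\le\Delta+\nu+2\sqrt{\frac{k\bar\mu}{s\,y_n}},\qquad\nu\le\Delta\sqrt{\frac52\log\Big(1+\frac{s-1}{5k}\Big)} .
\]
\end{lemma}

\begin{proof}
Condition on $X_1,\dots,X_N$ and expand $\tr H_S^2$ as a sum of the nonnegative terms $\tr(H_eH_{e'})$, where $e,e'$ are two-element subsets of $S$. If $|e\cap e'|=j$, then $e\cup e'\subset S$ with probability at least $\theta k^{j-4}$. For $j\le2$ we have $k^j=1+j(k-1)+\binom j2(k-1)^2$. It follows that
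\begin{equation}\label{eq:Q}
k^4p\,\bar\mu\ge\E\|H\|_F^2+\E Q,\qquad Q=(k-1)\sum_i\|H_i\|_F^2+(k-1)^2\sum_{i<j}t_{ij}^2 .
\end{equation}
A given pair lies in $S$ with probability at most $k^{-2}$, so $\E\tr H\ge k^2p\mu_1$. Hence $\E\|H\|_F^2\ge(\E\tr H)^2/p\ge k^4p\mu_1^2$, and $\E Q\le k^4p(\bar\mu-\mu_1^2)$. By Jensen's inequality,
\begin{equation}\label{eq:EQ}
\E\sqrt{\frac{NQ}{k-1}}\le k^2p\,\Delta,\qquad\E\|H\|_F\le k^2\sqrt{p\bar\mu}.
\end{equation}
Taking expectations in Lemma~\ref{lem:far} and dividing by $k^2p$ gives the first claim.

Lemma~\ref{lem:path} implies $H_i+H_j\succeq(1+b_{ij}/5)H_{ij}$. Since $H_{ij}$ has rank at most one,
\[
\sum_i\|H_i\|_F^2=\frac12\sum_{i\ne j}\tr\big(H_{ij}(H_i+H_j)\big)\ge\frac1{10}\sum_{i\ne j}(b_{ij}+5)\,t_{ij}^2 .
\]
Thus $Q\ge\frac{k-1}{10}\sum_{i\ne j}(b_{ij}+5k)t_{ij}^2$. By Cauchy--Schwarz and \eqref{eq:count},
\[
(2T)^2\le\frac{10Q}{k-1}\sum_{i\sim j}\frac1{b_{ij}+5k}\le\frac{10NQ}{k-1}\log\Big(1+\frac{s-1}{5k}\Big).
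\]
Together with \eqref{eq:EQ}, this proves the second claim.
\end{proof}

Weak convergence of the ESD does not control the moments of $M_n$. The projection $\Pi$ is there to repair this.

\begin{lemma}[Truncation Lemma]\label{lem:trunc}
Suppose $F^{M_n}\to F$ weakly in probability, with $\alpha_1(F)<\infty$. For every $k\ge2$ and $\delta>0$, the projections $\Pi$ can be chosen so that
\[
\liminf_n\mu_1\ge\alpha_1(F)-\delta,\qquad\limsup_n\mu_r\le\alpha_r(F)\quad\text{for all }r\ge1 .
\]
\end{lemma}

\begin{proof}
Let $G$ be the matrix $H$ formed with $\Pi=I$. Then $M_S\preceq G$ for every $S$. Split $[N]$ into at most $3k$ blocks of size at most $n/2$, and extend each union of two blocks to a set of size $n$. This gives fixed sets $S_1,\dots,S_J$, with $J=9k^2$ and repetitions allowed, such that every pair lies in one of them. Hence $G\preceq\sum_jM_{S_j}$.

For $h>0$, let $\Pi$ be the spectral projection of $G$ on $[0,Jh]$, and let $\kappa=p-\operatorname{rank}\Pi$. By Weyl's inequality, $\kappa$ is at most the total number of eigenvalues of the matrices $M_{S_j}$ that exceed $h$. Since $\E F^{M_n}\to F$ weakly,
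\[
\limsup_n\E\kappa/p\le J\,F([h,\infty)).
\]
Interlacing and $\Pi M_S\Pi\preceq\Pi G\Pi$ give
\[
\lambda_{i+\kappa}(M_S)\le\lambda_i(H_S)\le\min\{\lambda_i(M_S),Jh\},
\]
where eigenvalues of index above $p$ are read as zero. The upper bound gives $\limsup\mu_r\le\int\min(x,Jh)^r\,dF\le\alpha_r(F)$. The lower bound gives $\tr H_S\ge\sum_i\min\{\lambda_i(M_S),h\}-\kappa h$, so
\[
\liminf_n\mu_1\ge\int\min(x,h)\,dF-Jh\,F([h,\infty)).
\]
The right side tends to $\alpha_1(F)$ as $h\to\infty$.
\end{proof}

\subsection{Proofs of the Main Theorems}

\subsubsection{Proof of Theorem~\ref{thm:ex}}

\noindent\textbf{Step 1. Construction.}
It suffices to consider large $n$. Let $m=\lfloor(p-\sqrt p-1)/(L+4)\rfloor$ and $p_0=p-1-(L+4)m$. Then $n/(4m)\to\omega$ and $\sqrt p\le p_0\le\sqrt p+L+4$. Label an orthonormal basis of $\R^p$ as
\[
e_a\ \ (a\in[4m]),\qquad e_{g,\ell}\ \ (g\in[m],\ \ell\in[L]),\qquad f,
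\]
together with $p_0$ further vectors. In the span of the latter, choose $\zeta_1,\dots,\zeta_{4m}$ with
\[
\big|\|\zeta_a-\zeta_{a'}\|^2-1\big|\le p^{-1/8}\qquad(a\ne a').
\]
Such vectors exist: with independent fair signs $\pm(2p_0)^{-1/2}$ as coordinates, Hoeffding's inequality bounds the probability of failure by $2p^2\exp(-p^{1/4}/2)<1$. Put
\[
z_a=\zeta_a+\Big(\frac{2^{1-L}\omega}n\Big)^{1/2}e_a,\qquad u_{g,\ell}=2^{(\ell-L)/2}e_{g,\ell}+(1-2^{\ell-L})^{1/2}f,\qquad\eta=n^{-3}.
\]
Let $P_n$ be the law of
\[
X=z_a+\sum_{\ell=1}^L\eta^\ell\varepsilon_\ell\,u_{\lceil a/4\rceil,\ell}+\eta^{L+1}Uf,
\]
where $a$, $\varepsilon_1,\dots,\varepsilon_L$ and $U$ are independent and uniform on $[4m]$, $\{0,1\}$ and $[0,1]$ respectively. This law is atomless and compactly supported. We call $a$ the label of $X$ and $\lceil a/4\rceil$ its group.

\medskip\noindent\textbf{Step 2. Reduction to a diagonal matrix.}
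For two observations $X,X'$ there are three cases.
\begin{itemize}
\item The labels differ. Then $X-X'=z_a-z_{a'}+O(\eta)$, and $\|z_a-z_{a'}\|\to1$ uniformly.
\item The labels agree, the group is $g$, and the bits first differ at position $\ell$. Then $X-X'=\pm\eta^\ell(u_{g,\ell}+O(\eta))$.
\item The labels and all bits agree. Then $X-X'$ is almost surely a nonzero multiple of $f$.
\end{itemize}
Replace each summand of $K_n$ by the orthogonal projection onto $z_a-z_{a'}$, $u_{g,\ell}$ or $f$ accordingly. This changes $c_nK_n$ by $O(c_n\eta)=O(1/n)$ in spectral norm. Next, delete the $p_0+1=o(p)$ rows and columns that do not belong to the $e_a$ or the $e_{g,\ell}$. By Weyl's inequality and interlacing, neither operation changes the limit of the ESD.

The remaining matrix has two diagonal blocks. Let $n_a$ count the observations with label $a$. The first block is
\[
\frac1{\omega n}\sum_{a<a'}n_an_{a'}\frac{(e_a-e_{a'})(e_a-e_{a'})^\top}{\|z_a-z_{a'}\|^2}.
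\]
In the order $\preceq$, it lies between $1-o(1)$ and $1+o(1)$ times
\[
\omega^{-1}\big(\diag(n_a)-n^{-1}(n_an_{a'})_{a,a'}\big).
\]
The subtracted matrix has rank one, so this block may be replaced by $\diag(n_a/\omega)$.

The second block is diagonal, with entries $2^{\ell-1}\omega^{-2}C_{g,\ell}$, where
\[
C_{g,\ell}=\sum_{a:\lceil a/4\rceil=g}\ \sum_{w\in\{0,1\}^{\ell-1}}n_{a,w0}\,n_{a,w1}.
\]
Here $n_{a,w}$ counts the observations with label $a$ whose bits begin with the word $w$.

\medskip\noindent\textbf{Step 3. The limit.}
The sum $C_{g,\ell}$ has $2^{\ell+1}$ terms. Its counts belong to disjoint cells, each of probability $2^{-\ell}/(4m)$. By the Poisson limit for multinomial counts, $n_a/\omega$ and $2^{\ell-1}\omega^{-2}C_{g,\ell}$ converge in law to $Y_0$ and $Y_\ell$ of \eqref{eq:Y}. Their laws do not depend on $a$ or $g$.

Let $\psi$ be bounded and continuous. The average of $\psi$ over the $(L+4)m$ diagonal entries therefore has expectation tending to $\int\psi\,dF_{y,L}$. Changing one observation alters at most $2(L+1)$ entries, and so changes this average by $O(1/n)$. The bounded differences inequality \cite{McD} gives exponentially small deviation probabilities. Applying the Borel--Cantelli lemma to a countable convergence-determining family of functions $\psi$ yields almost sure weak convergence.

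Finally, a product of two independent Poisson variables of mean $x$ has mean $x^2$ and variance $2x^3+x^2$. Hence all the variables in \eqref{eq:Y} have mean one, and
\[
\operatorname{Var}Y_0=\frac1\omega,\qquad\operatorname{Var}Y_\ell=\frac1\omega+\frac{2^{\ell-1}}{\omega^2}.
\]
Thus $V(F_{y,L})=\omega^{-1}+(2^L-1)\omega^{-2}/(L+4)$, which is \eqref{eq:V}. \qed

\subsubsection{Proof of Theorem~\ref{thm:order}}

\noindent\textbf{Step 1. Upper bounds.}
Take $L=\lceil\log_2(1/y)\rceil\ge1$. Then $2^Ly<2$ and $L+4\ge\log_2(16/y)$, so \eqref{eq:V} gives
\[
v(y)\le\frac{(4\log2)\,y}{\log(16/y)}\Big(1+\frac8{(L+4)^2}\Big).
\]
Both upper bounds follow, since $\frac{33}{25}\cdot4\log2<4$.

\medskip\noindent\textbf{Step 2. An inequality for every attainable law.}
Let $F$ be attainable, with $V=V(F)<\infty$. Multiplying $A_n$ by a constant, we may assume $\alpha_1(F)=1$. Fix $k$, $s$ and $\delta\in(0,1)$, and choose $\Pi$ by Lemma~\ref{lem:trunc}. Then $\limsup\bar\mu\le1+V$ and $\limsup(\bar\mu-\mu_1^2)\le V+2\delta$. The first part of Lemma~\ref{lem:sub} gives
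\begin{equation}\label{eq:master}
1-\delta\le\sqrt{\frac k{k-1}\cdot\frac{V+2\delta}y}+\limsup_n\nu+2\sqrt{\frac{k(1+V)}{sy}} .
\end{equation}
Given $\sigma>0$, take $s=\lceil\sigma k\rceil$ and bound $\nu$ by the second part of Lemma~\ref{lem:sub}. Letting $\delta\to0$ and $k\to\infty$, we obtain
\begin{equation}\label{eq:key}
1\le\sqrt{\frac Vy}\left(1+\sqrt{\frac52\log\Big(1+\frac\sigma5\Big)}\right)+2\sqrt{\frac{1+V}{\sigma y}} .
\end{equation}

\medskip\noindent\textbf{Step 3. Choice of $\sigma$.}
Put $\Lambda=\log(16/y)>2.7$. If $V>1/24$, then $V>y/(9\Lambda)$. Otherwise take $\sigma=75/y$. The last term of \eqref{eq:key} is then at most $2/\sqrt{72}<1/4$. Moreover, $\log(1+\sigma/5)\le\Lambda$ and $(1+\sqrt{5\Lambda/2})^2\le5\Lambda$. Therefore
\[
V\ge\frac9{16}\cdot\frac y{5\Lambda}\ge\frac y{9\Lambda}.
\]
For the asymptotic bound, take $\sigma=y^{-1}\log(1/y)$. As $y\to0$, the last term of \eqref{eq:key} tends to zero uniformly over $V\le1$, and $\log(1+\sigma/5)\sim\log(1/y)$. This gives the constant $2/5$. \qed

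\subsubsection{Proof of Theorem~\ref{thm:MP}}

Again assume $\alpha_1(F)=1$ and $V=V(F)<\infty$, and use \eqref{eq:master} with $s=k^2$. It suffices to bound $\limsup_n\nu$ by a quantity that is independent of $\delta$ and tends to zero as $k\to\infty$. Indeed, \eqref{eq:master} then gives $1\le\sqrt{V/y}$.

\medskip\noindent\textbf{Case (i).}
There are at most $Ns$ ordered near pairs. By \eqref{eq:HS},
\[
\nu\le\frac{Ns\,\|A_n\|^2}{k^2p\,n(n-1)}=\frac{k\,\|A_n\|^2}{p(n-1)}\longrightarrow0\qquad(n\to\infty).
\]

\medskip\noindent\textbf{Case (ii).}
Suppose $F$ is supported in $[0,\beta]$. Fix an integer $r\ge2$, let $n\ge2s$, and condition on $X_1,\dots,X_N$. If $i\sim j$, then $|B_{ij}|\le s$, so $B_{ij}\subset S$ with probability at least $(2k)^{-s}$. On this event, Lemma~\ref{lem:path} gives $H_S\succeq(b_{ij}/5)H_{ij}$. Write $H_{ij}=t_{ij}uu^\top$ with $\|u\|=1$. By Jensen's inequality, on the same event,
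\[
\tr(H_{ij}H_S^{r-1})\ge t_{ij}\,(u^\top H_Su)^{r-1}\ge t_{ij}^r\,(b_{ij}/5)^{r-1}.
\]
Now $\tr H_S^r$ is half the sum of the nonnegative terms $\tr(H_{ij}H_S^{r-1})$ over ordered pairs in $S$. Hence
\[
\E\sum_{i\sim j}t_{ij}^r\,(b_{ij}/5)^{r-1}\le2(2k)^s\,p\,\mu_r .
\]
By \eqref{eq:count}, $\sum_{i\sim j}5/b_{ij}\le5N(1+\log s)$. H\"older's inequality therefore gives
\[
2k^2\nu=\frac1p\,\E\sum_{i\sim j}t_{ij}\le\big(2(2k)^s\mu_r\big)^{1/r}\Big(\frac{5k(1+\log s)}{y_n}\Big)^{1-1/r}.
\]
The projections in Lemma~\ref{lem:trunc} do not depend on $r$, and $\limsup_n\mu_r\le\beta^r$. Let $n\to\infty$ and then $r\to\infty$. We get
\[
\limsup_n\nu\le\frac{5\beta(1+2\log k)}{2ky},
\]
which tends to zero as $k\to\infty$. \qed

\subsubsection{Proof of Theorem~\ref{thm:finite}}

\noindent\textbf{Step 1. Lower bound.}
We may assume $p\ge76$. Use Lemma~\ref{lem:sub} with $A_n=K^{-1/2}$ and $\Pi=I$. Then $\mu_1=1$ and $\bar\mu=(1+R(P))/\theta$. Take $\sigma=75/y_n$ and $s=\lceil\sigma k\rceil$, which is at most $N-1$ because $p\ge76$. Letting $k\to\infty$ with $n$ fixed gives \eqref{eq:key} with $y=y_n$ and $V=\bar\mu-1$. The calculation after \eqref{eq:key} is also valid at $y=1$, so
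\[
\bar\mu-1\ge\frac{y_n}{9\log(16/y_n)}.
\]
The right side is less than $1/24$, and $\theta\ge1-6/n$. Therefore
\[
R(P)\ge\frac p{9n\log(16n/p)}-\frac7n .
\]
For $p\ge(\log n)^2$ and large $n$, the second term is at most half of the first.

\medskip\noindent\textbf{Step 2. Upper bound.}
Put $L=\lceil\log_2(n/p)\rceil+1$, $m=\lfloor p/(L+4)\rfloor$ and $q=p-Lm+1$. Since $L=O(\log n)=O(\sqrt p)$,
\[
4m<q\le\frac{4p}{L+4}+L+1=O\Big(\frac p{\log(16n/p)}\Big).
\]
Take orthonormal vectors $e_{g,\ell}$, $g\in[m]$, $\ell\in[L]$. Their orthogonal complement has dimension $q-1\ge1$. In it, let $z_1,\dots,z_q$ be the vertices of a centered regular simplex with squared edge length $2q$. A uniformly chosen vertex then has identity covariance on this subspace. Let
\[
X=z_a+\mathbf 1\{a\le4m\}\sum_{\ell=1}^L\eta^\ell\varepsilon_\ell\,e_{\lceil a/4\rceil,\ell},
\]
with $a$ uniform on $[q]$ and independent fair bits $\varepsilon_\ell$.

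Let $\eta\to0$ with $n$ and $p$ fixed. For each of the finitely many outcomes, $K_n$ converges to a block diagonal matrix, and this limit has invertible expectation. So $R(P)$ converges to the corresponding quantity for the limit. After whitening, the first block is the U-statistic with kernel $\frac12(z_a-z_{a'})(z_a-z_{a'})^\top$. The second block is diagonal with entries $C_{g,\ell}/\E C_{g,\ell}$, where $C_{g,\ell}$ is defined as before.

By Hoeffding's variance formula \cite{Hoe}, a U-statistic of order two with kernel $\chi$ has variance at most
\[
\min\Big\{\frac2n\,\E\chi^2,\ \ \frac4n\,\E\big(\E[\chi\mid X_1]\big)^2+\frac2{n(n-1)}\,\E\chi^2\Big\}.
\]
Applied entrywise, the first bound shows that the first block has mean squared Frobenius error at most $2q^2/n$. The kernel of $C_{g,\ell}$ is an indicator. Its conditional mean given $X_1$ equals $2^{-\ell}/q$ with probability $4/q$, and is zero otherwise. The second bound thus gives
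\[
\operatorname{Var}\frac{C_{g,\ell}}{\E C_{g,\ell}}\le\frac qn+\frac{2^{\ell-1}q^2}{n(n-1)}\le\frac{9q}n,
\]
where we used $2^{L-1}\le2n/p$ and $q\le2p$. Summing over both blocks and dividing by $p$, we find $\inf_PR(P)\le13q/n$. \qed

\subsection{Relationship Between the Theorems}

The limits in \cite{Wu} solve the Mar\v{c}enko--Pastur equation for a compactly supported population law $\Gamma$. When $\Gamma\ne\delta_0$, they satisfy $V(F)=y+V(\Gamma)$; see \cite{BS}. The case of i.i.d.\ coordinates therefore gives equality in both parts of Theorem~\ref{thm:MP}. Conversely, Theorem~\ref{thm:ex} shows that $o(n^2)$ cannot be replaced by $O(n^2)$ in part (i). It also shows that bounded support cannot be replaced by finiteness of all moments in part (ii).

The logarithm has the same source in the upper and lower bounds. In the examples, each level of the tree estimates its own block of coordinates from all $n$ observations. The cells range in probability from about $L/p$ down to about $1/n$, which leaves room for about $\log_2(1/y)$ levels. In the lower bound, Lemma~\ref{lem:far} shows that coarser scales give no gain, and the remaining scales are counted by the harmonic sum in Lemma~\ref{lem:sub}.

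\section{Numerical Illustration}

The table evaluates the exact formula \eqref{eq:V} at the three ratios used in \cite{Wu} and at one small ratio. No simulation is involved. The last column would equal one for the Mar\v{c}enko--Pastur law.

\begin{center}
\begin{tabular}{cccc}
\toprule
$y$ & $L$ & $V(F_{y,L})$ & $V(F_{y,L})/y$\\
\midrule
0.75 & 3 & 0.612 & 0.82\\
0.50 & 4 & 0.367 & 0.73\\
0.25 & 5 & 0.154 & 0.61\\
0.01 & 9 & 0.00345 & 0.34\\
\bottomrule
\end{tabular}
\end{center}

\section{Applications}
\subsection{Applications in Statistics}

\begin{enumerate}
\item \textbf{Effective sample size.} Compare Theorem~\ref{thm:finite}, in its stated range, with \eqref{eq:cov}. On the most favorable data, $K_n$ estimates its own expectation with a relative error for which a sample covariance matrix needs order $n\log(16n/p)$ observations. No i.i.d.\ model gives a gain of larger order.

\item \textbf{Spectrum estimation by moments.} The relation $V(F)=y+V(\Gamma)$ is not valid for general data. For the law $F_{y,1}$ it would return a negative population variance. By Theorem~\ref{thm:MP}(i), a negative value cannot occur for a limit of $pK_n$. In our examples the bulk lies at scale $n^{-2}$, and $o(p)$ eigenvalues carry almost all of the trace.
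\end{enumerate}

\subsection{Future Research Directions}

\begin{enumerate}
\item \textbf{The constant.} We have determined the order of $v(y)$ but not its value. We do not know whether $v(y)y^{-1}\log(1/y)$ converges as $y\to0$.

\item \textbf{The right edge.} Theorem~\ref{thm:MP}(ii) excludes every Mar\v{c}enko--Pastur law with ratio below $y$. We do not know whether the support of every attainable law of mean one must reach $(1+\sqrt y)^2$.
\end{enumerate}

\end{document}
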